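# Global Convergence of Full-Step Sequential Convex Quadratic Programming on Convex QCQPs: Balls versus Ellipsoids

Claude

*Autonomous unpublished manuscript*

***Abstract*— Sequential Convex Programming (SCP) and Sequential Convex Quadratic Programming (SCQP) share their local convergence rate at regular solutions, but SCP is expected to be more robust globally. We examine this expectation on feasible convex quadratically constrained quadratic programs (QCQP) with strongly convex objective, which SCP solves in one iteration. If the constraint Hessians are multiples of one matrix, we prove that full-step SCQP converges from every initial guess, without any constraint qualification. If in addition a Lagrange multiplier exists, the error after $k\ge 5L$ iterations is at most $2(5L/4k)^{k/2}$ times the first step, where $L$ is logarithmic in the initial and optimal multipliers. This order is optimal. Proportionality cannot be relaxed: any two nonproportional quadratic outer convexities, combined with suitable affine constraints, give a problem on which SCQP has an attracting cycle. In particular, SCQP always finds the projection onto an intersection of balls, but can fail for ellipsoids in $\mathbb R^3$ that are arbitrarily close to balls.**

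## I. Introduction

Consider a nonlinear program with objective $f_0=\phi_0\circ F_0$, inequalities $f_i=\phi_i\circ F_i\le0$ and equalities $g=0$, where the $\phi_i$ are convex. SCP [15] linearizes only $g$ and the inner functions $F_i$. SCQP [16] linearizes all constraints and solves a quadratic program (QP) with Hessian $J_0^\top\nabla^2\phi_0J_0+\sum_i\mu_iJ_i^\top\nabla^2\phi_iJ_i$. Here $J_i$ is the Jacobian of $F_i$, and $\mu$ is the multiplier of the previous QP.

Messerer and Diehl [9] proved that the two methods have the same local rate at regular solutions. They also argued heuristically that SCP is more robust far from a solution, because it keeps the outer convexities intact. In their experiment, where the outer convexities are quadratic, SCP solved about 99.5% of the instances and SCQP about 92.7%.

*Can the linearization of quadratic outer convexities, on its own, make SCQP fail?* To isolate this effect we let $g$ and the $F_i$ be affine, which gives

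$$\min_{w\in\mathbb R^n}\quad f_0(w)=\tfrac12w^\top Pw+p^\top w \tag{1a}$$
$$\text{s.t.}\quad f_i(w)=\tfrac12w^\top Q_iw+a_i^\top w+b_i\le0,\quad i=1,\dots,q, \tag{1b}$$
$$g(w)=0. \tag{1c}$$

We assume that $P\succ0$, that $Q_i\succeq0$, and that (1) is feasible. Its solution is denoted by $w^*$. SCP returns $w^*$ after one iteration. SCQP coincides with Wilson's exact-Hessian Sequential Quadratic Programming (SQP) method [17] and iterates as

$$w_{k+1}=\arg\min_w\quad f_0(w)+\tfrac12\sum_i\mu_{k,i}\|w-w_k\|_{Q_i}^2 \tag{2a}$$
$$\text{s.t.}\quad f_i^{\rm lin}(w;w_k)\le0,\quad i=1,\dots,q,\qquad g(w)=0. \tag{2b}$$

The pair $(\mu_{k+1},\lambda_{k+1})$ is any multiplier of (2). The initial guess $w_0$, $\mu_0\ge0$ is arbitrary, and full steps are taken throughout.

### A. Contribution and related work

We prove global convergence of (2) when the $Q_i$ are proportional (Theorem 1), with a dimension-free superlinear bound whose order is optimal (Theorem 2). This covers linear-quadratic optimal control with polyhedral constraints and an ellipsoidal terminal set, and problems with any number of ball constraints. We then show that the guarantee fails for every nonproportional pair of outer convexities (Theorem 3).

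The convergence theorems for these methods in [16], [9], the survey [8] and the recent papers [3], [11] are local, as is the classical SQP theory [12]. Global results use line searches [6], small steps [1] or majorizing models [2]. For a quadratic objective on a sphere, Hager and Park [5] obtain nonlocal convergence of a subspace method that can include the SQP step. Undamped Newton iterations are known to converge monotonically for Riccati equations [7] and, from one side, for the secular equation of the trust-region problem [10]. In (2), neither the error nor the multipliers need be monotone. We are not aware of an earlier global convergence theorem for the unmodified iteration (2), or of the monotone quantity used below.

Two techniques are borrowed. Bounds of the form $(L/k)^{k/2}$ are obtained by averaging the increments of a bounded potential in the quasi-Newton analysis of Rodomanov and Nesterov [13]. Building a problem around prescribed iterates follows the interpolation approach of [14], which was applied to cycles of first-order methods in [4].

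### B. Notation and Preliminaries

We write $f^{\rm lin}(w;\bar w)=f(\bar w)+\nabla f(\bar w)^\top(w-\bar w)$, $\|w\|_W^2=w^\top Ww$ and $z_k=(w_k,\mu_k,\lambda_k)$. Steps and errors are $s_k=w_{k+1}-w_k$ and $e_k=w_k-w^*$. KKT stands for the Karush-Kuhn-Tucker conditions and LICQ for the linear independence constraint qualification.

Since $f_i^{\rm lin}\le f_i$, QP (2) is feasible. It therefore has a unique solution and at least one multiplier.

An *attracting cycle* is a periodic orbit with nonconstant $w_k$ such that, from all sufficiently close initial guesses, the iterates are unique and approach this orbit.

## II. A Monotone Function of the Multipliers

In Sections II and III we assume

$$Q_i=\theta_iQ,\qquad \theta_i\ge0,\qquad 0\preceq Q\preceq P. \tag{3}$$

The condition $Q\preceq P$ only fixes the scaling of $Q$, and affine constraints have $\theta_i=0$. Let $R=P-Q$, $\langle u,v\rangle=u^\top Qv$ and $|u|=\|u\|_Q$. The Hessian of (2) is $R+\nu_kQ$, with

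$$\nu_k:=1+\theta^\top\mu_k\ge1 .$$

Let $\nu^*$ be the smallest value of $1+\theta^\top\mu^*$ over all multipliers of (1), and $\nu^*=\infty$ if there is none. The central quantity is

$$c_k:=\nu_{k-1}(2\nu_k-\nu_{k-1})=\nu_k^2-(\nu_k-\nu_{k-1})^2,\qquad k\ge1. \tag{4}$$

*Lemma 1:* For $k\ge1$,

$$4\nu_k\|s_k\|_R^2+|2\nu_ks_k+(\nu_k-\nu_{k-1})s_{k-1}|^2\le(c_{k+1}-c_k)|s_{k-1}|^2. \tag{5}$$

If $\nu^*<\infty$, then for $k\ge0$,

$$4\nu_k\|e_{k+1}\|_R^2+|2\nu_ke_{k+1}+(\nu^*-\nu_k)e_k|^2\le\big((\nu^*)^2-c_{k+1}\big)|e_k|^2. \tag{6}$$

*Proof:* Let $A=[a_1,\dots,a_q]$. For a step from $(w,\mu)$ to $(w^+,\mu^+,\lambda^+)$, put $y=\langle w,w^+\rangle-\frac12|w|^2$ and $v=\nu(w^+-w)+\nu^+w$. The KKT conditions of (2) are $g(w^+)=0$ and

$$Rw^++p+Qv+A\mu^++\nabla g\,\lambda^+=0, \tag{7a}$$
$$0\le\mu^+\ \perp\ \theta y+A^\top w^++b\le0. \tag{7b}$$

Take a second step, marked by tildes, and let $d=w^+-\tilde w^+$. By (7b), $(\mu^+-\tilde\mu^+)^\top(\theta(y-\tilde y)+A^\top d)\ge0$. Multiplying the difference of the two equations (7a) by $d$ then gives

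$$\|d\|_R^2+\langle d,v-\tilde v\rangle\le(\nu^+-\tilde\nu^+)(y-\tilde y). \tag{8}$$

Translations preserve (3), so we may choose the origin freely. Compare the steps $s_k$ and $s_{k-1}$, with the origin at $w_k$. Then $d=s_k$, $v=\nu_ks_k$, $\tilde v=(\nu_{k-1}-\nu_k)s_{k-1}$, $y=0$ and $\tilde y=-\frac12|s_{k-1}|^2$. Hence

$$\|s_k\|_R^2+\nu_k|s_k|^2+(\nu_k-\nu_{k-1})\langle s_k,s_{k-1}\rangle\le\tfrac12(\nu_{k+1}-\nu_k)|s_{k-1}|^2. \tag{9}$$

Next compare $s_k$ with the stationary step at a KKT point attaining $\nu^*$, with the origin at $w^*$. Then $\tilde v=0$ and $\tilde y=0$, and (8) becomes

$$\|e_{k+1}\|_R^2+\nu_k|e_{k+1}|^2+(\nu^*-\nu_k)\langle e_{k+1},e_k\rangle\le\tfrac12(\nu^*-\nu_{k+1})|e_k|^2 .$$

Multiplying these two inequalities by $4\nu_k$ and completing the squares yields (5) and (6). ∎

If $Qs_K=0$, then (7) reduces to the KKT conditions of (1). Thus $w_{K+1}=w^*$, and by (5) all later steps vanish. We say that the method *terminates* at the first such $K$.

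*Lemma 2:* If $Qs_k\ne0$, then $c_{k+1}\le c_{k+2}$ and $c_{k+1}\le(\nu^*)^2$.

*Proof:* The first claim follows from (5). For the second, let $\nu^*<\infty$. If $|e_k|=0$, then (6) gives $e_{k+1}=0$ and so $Qs_k=0$. Therefore $|e_k|>0$, and (6) proves the claim. ∎

Note that (4) can be written as $\nu_{k+1}=\frac12(\nu_k+c_{k+1}/\nu_k)$. The multipliers thus perform Heron's square root iteration, with a radicand that can only increase. This also controls the primal steps.

*Lemma 3:* Let $k\ge1$, $\bar\nu\ge1$ and $c_1\le\dots\le c_{k+1}\le\bar\nu^2$. Put $L=8\log\bar\nu+2\log\nu_0$. Then $\sum_{j=1}^k|\log(\nu_j/\nu_{j-1})|\le L$ and

$$\|s_k\|_P^2\le e^{L/2}\,(e^{L/k}-1)^k\,\|s_0\|_P^2. \tag{10}$$

*Proof:* Let $r_j=\nu_j/\nu_{j-1}$, $\hat c_0=1$ and $\hat c_j=\max(c_j,1)$. By (4), $\nu_j^2\ge\hat c_j$, so

$$2r_{j+1}-1=c_{j+1}/\nu_j^2\le\hat c_{j+1}/\hat c_j .$$

The right-hand side is at least one, and hence $r_{j+1}\le\hat c_{j+1}/\hat c_j$. Let $l_j^+$ and $l_j^-$ be the positive and negative parts of $\log r_j$. Telescoping and $\nu_k\ge1$ give

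$$\sum_{j=1}^{k+1}l_j^+\le2\log\bar\nu,\qquad\sum_{j=1}^kl_j^-\le2\log\bar\nu+\log\nu_0 .$$

This proves the first claim and shows that $\nu_k\le\nu_0\bar\nu^2\le e^{L/2}$.

Multiply (9) by $2/\nu_j$ and apply Young's inequality to the mixed term:

$$\tfrac2{\nu_j}\|s_j\|_R^2+|s_j|^2\le\big((1-1/r_j)^2+r_{j+1}-1\big)|s_{j-1}|^2. \tag{11}$$

We have $(1-1/r_j)^2\le\exp(l_j^++2l_j^-)-1$ and $r_{j+1}-1\le\exp(l_{j+1}^+)-1$. The factor in (11) is therefore at most $e^{u_j}-1$, where $u_j=l_j^++2l_j^-+l_{j+1}^+$ and $\sum_{j=1}^ku_j\le L$. By concavity of $\log(e^u-1)$,

$$\prod_{j=1}^k(e^{u_j}-1)\le(e^{L/k}-1)^k .$$

Finally, $|s_0|\le\|s_0\|_P$, and $\|s_k\|_P^2$ is at most $\nu_k$ times the left-hand side of (11) for $j=k$. Chaining (11) gives (10). ∎

## III. Global Convergence Analysis

*Theorem 1:* Assume (3). For every initial guess and every choice of QP multipliers, the following hold.

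(a) $w_k\to w^*$.

(b) Unless the method terminates, $\nu_k\to\nu^*$.

(c) If (1) has a multiplier, let $L=8\log\nu^*+2\log\nu_0$. Then for all $k\ge\max(1,5L)$,

$$\|w_k-w^*\|_P\le2\Big(\frac{5L}{4k}\Big)^{k/2}\|w_1-w_0\|_P. \tag{12}$$

*Proof:* For (a) and (b) we may assume that the method does not terminate. Then $c_k$ is nondecreasing by Lemma 2.

Suppose first that $c_k$ is bounded. By Lemma 3, $w_k$ and $\nu_k$ converge to limits $w_\infty$ and $\nu_\infty$, and so $c_k\to\nu_\infty^2$. Since $f_i^{\rm lin}(w_{k+1};w_k)\to f_i(w_\infty)$, the point $w_\infty$ is feasible, and constraints inactive there eventually have zero multipliers.

By (7a), the vectors $(A\mu_k+\nabla g\,\lambda_k,\ \theta^\top\mu_k)$ converge. They eventually lie in the cone generated by the active $(a_i,\theta_i)$ and the $\pm(\nabla g_j,0)$, which is closed. Thus $w_\infty$ satisfies the KKT conditions with a multiplier for which $1+\theta^\top\mu=\nu_\infty$. It follows that $w_\infty=w^*$ and $\nu_\infty\ge\nu^*$. Lemma 2 gives $\nu_\infty\le\nu^*$.

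Suppose now that $c_k\to\infty$. Then $\nu^*=\infty$ by Lemma 2, and $\nu_k\to\infty$ by (4). Place the origin at $w^*$, so that $b\le0$ and $p=\nabla f_0(w^*)$. By (7b), $\mu_{k+1}^\top A^\top e_{k+1}\ge-(\nu_{k+1}-1)y$. Multiplying (7a) by $e_{k+1}$ and rearranging gives

$$\psi(e_{k+1})+(\nu_k-1)|e_{k+1}-\tfrac12e_k|^2\le\tfrac14(1-c_{k+1}/\nu_k)|e_k|^2,$$

where $\psi(e)=p^\top e+\|e\|_P^2$. For large $k$ the right-hand side is at most $\frac14|e_k|^2$. As $\psi$ is bounded below, we obtain $|e_{k+1}|\le(\frac12+o(1))|e_k|+o(1)$, and so $|e_k|\to0$.

Consequently $\limsup\psi(e_k)\le0$, and $e_k$ is bounded. Any accumulation point $e$ is feasible, because $f_i(w_{k+1})\le\frac12\theta_i|s_k|^2\to0$. Optimality of $w^*$ gives $p^\top e\ge0$, and then $\psi(e)\le0$ forces $e=0$.

For (c), suppose the method terminates at $K$. Then that QP has the same multipliers as (1), so we may take $\nu_{K+1}=\nu^*$ without changing any primal iterate. This ensures $c_{K+1}\le(\nu^*)^2$. With or without termination, (10) therefore holds for all $k\ge1$ with $\bar\nu=\nu^*$.

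For $j\ge k\ge5L$ we have $e^{L/j}-1\le1.11L/k\le0.222$. Summing a geometric series,

$$\|e_k\|_P\le\sum_{j\ge k}\|s_j\|_P\le2e^{L/4}(1.11L/k)^{k/2}\|s_0\|_P .$$

Since $e^{L/4}\le(e^{0.1})^{k/2}$ and $1.11e^{0.1}<5/4$, this gives (12). ∎

The next result shows that (12) cannot be improved beyond the constant in its base, since $\|s_k\|_P\le\|e_k\|_P+\|e_{k+1}\|_P$.

*Theorem 2:* For every $\bar\nu>1$ and every integer $k\ge\log\bar\nu$, there is a problem satisfying (3) with $\nu^*\le\bar\nu$, and an initial guess with $\mu_0=0$, such that

$$\|s_k\|_P\ge\Big(\frac{\log\bar\nu}{25k}\Big)^{k/2}\|s_0\|_P>0 .$$

*Proof:* Let $r=\bar\nu^{1/(k+2)}$, $\nu_j=r^j$ and $\tau=(1-1/r)/5$. As $\log r\le1$, we have $\tau\ge0.63\log r/5>\log\bar\nu/(25k)$.

Choose $x_0,\dots,x_{k+1}\in\mathbb R^{k+1}$ with mutually orthogonal differences $d_j=x_{j+1}-x_j$ and $\|d_j\|_2^2=\tau^j$. For $j=1,\dots,k+1$ define

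$$L_j(x)=\Phi_j-\nu_{j-1}d_{j-1}^\top(x-x_j)+\tfrac12\nu_j\|x-x_{j-1}\|_2^2,$$

where $\Phi_1=0$ and $\Phi_{j+1}=\Phi_j+\frac14(\nu_j+\nu_{j+1})\tau^{j-1}$. Put $D_{ij}=L_j^{\rm lin}(x_i;x_{i-1})-\Phi_i$, so that $D_{ii}=0$. For $i>j$,

$$D_{ij}=\Phi_j-\Phi_i+\tfrac12\nu_j\sum_{l=j-1}^{i-2}\tau^l<0 .$$

For $i<j$,

$$\begin{aligned}D_{ij}&=\Phi_j-\Phi_i+\nu_{j-1}\tau^{j-1}+\tfrac12\nu_j\Big(\sum_{l=i}^{j-2}\tau^l-\tau^{i-1}\Big)\\&<\nu_j\tau^{i-1}\Big(\frac\tau{1-\tau}-\frac{1-1/r}4\Big)\le0 .\end{aligned}$$

Now minimize $\frac12\|x\|_2^2+t+\frac12\omega t^2$ subject to $L_j(x)-\frac12\|x\|_2^2\le t$ for all $j$. Here $Q=\mathrm{diag}(I,0)$ and $\theta_j=\nu_j-1$. Start at $(x_0,0)$ with $\mu_0=0$.

For $\omega=0$, the signs of the $D_{ij}$ and the identity $\nabla L_i(x_{i-1})=-\nu_{i-1}d_{i-1}$ show by induction that iteration $i$ returns $x_i$. Only constraint $i$ is active, with multiplier one. These QP solutions satisfy LICQ, strict complementarity and second-order sufficiency, so they depend continuously on $\omega$. Hence $\|s_k\|_P/\|s_0\|_P\to\tau^{k/2}$ as $\omega\downarrow0$.

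The optimal multipliers sum to $1+\omega t^*$, and $t^*$ is bounded above by the optimal value. Therefore $\nu^*\le r^{k+1}+o(1)<\bar\nu$ for small $\omega>0$. ∎

## IV. Attracting Cycles

We now drop (3). Consider an $N$-periodic sequence of *states* $(x_k,H_k)$, with nonconstant $x_k\in\mathbb R^2$ and $H_k\succ0$. Define

$$a_k=-H_kx_{k-1}-H_{k-1}(x_k-x_{k-1}),$$
$$\ell(i,j)=a_i^\top x_j+x_{j-1}^\top H_i(x_j-\tfrac12x_{j-1}).$$

We call the sequence a *strict cycle* if there are numbers $\gamma_k$ such that

$$\ell(i,j)-\gamma_i<\ell(j,j)-\gamma_j\qquad\text{for all }i\ne j\pmod N. \tag{13}$$

The quadratics $L_i(x)=\frac12x^\top H_ix+a_i^\top x-\gamma_i$ then satisfy $L_i^{\rm lin}(x_j;x_{j-1})=\ell(i,j)-\gamma_i$.

*Lemma 4:* Given a strict cycle, let $d_1=(1,0)$, $d_2=(0,1)$ and $d_3=(-1,-1)$. For small $\eta>0$, SCQP has an attracting cycle on

$$\min_{x,t}\ t\quad\text{s.t.}\quad L_i(x)+\eta d_l^\top(x-x_i)\le t,\quad i=1,\dots,N,\ \ l=1,2,3. \tag{14}$$

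Suppose further that $H_i=\pi_{i1}\tilde Q_1+\pi_{i2}\tilde Q_2$ with $\pi_{i1},\pi_{i2}>0$ and $\tilde Q_1,\tilde Q_2\succeq0$. Then the same holds for the lifted problem, in which $\frac12x^\top H_ix$ is replaced by $\pi_{i1}y_1+\pi_{i2}y_2$ and the constraints $\frac12x^\top\tilde Q_1x\le y_1$ and $\frac12x^\top\tilde Q_2x\le y_2$ are added. Both cycles persist under small changes of the coefficients that preserve convexity.

*Proof:* The QP for (14) depends only on the current $x$ and the current Hessian. Let these be $x_{j-1}$ and $H_{j-1}$. By (13), for small $\eta$, the point $(x_j,\ell(j,j)-\gamma_j)$ is feasible with exactly the three constraints $(j,l)$ active. Since $\nabla L_j(x_{j-1})+H_{j-1}(x_j-x_{j-1})=0$, it is a KKT point with multipliers $1/3$. The next Hessian is thus $H_j$, and we have a periodic orbit.

There are as many active constraints as variables, their gradients are independent, and their multipliers are positive. So the primal-dual solution is unique. Under small changes of the iterate and of the coefficients it keeps its active set and is a smooth function of both.

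Now perturb only the iterate. The differences of the three active constraints still force $x=x_j$. Their multipliers still sum to one, so the new Hessian is exactly $H_j$. The second iterate therefore lies exactly on the orbit, and the $N$-fold iteration map has zero Jacobian. By the implicit function theorem, its fixed point persists under small changes of the coefficients and remains attracting.

In the lifted problem the two added constraints are also active, with multipliers $\pi_{j1}$ and $\pi_{j2}$. This makes five active constraints in five variables, and the same argument applies. ∎

It remains to find strict cycles whose Hessians are almost proportional. Let $S=\begin{bmatrix}0&1\\1&0\end{bmatrix}$.

*Lemma 5:* For every $0<\varepsilon\le1/4$ there is a strict cycle with $H_k=\nu_kI+\sigma_kS$ and $|\sigma_k|\le3\varepsilon\nu_k$.

*Proof:* Let $\xi_k$ be the first component of $x_k$, and let $y_k=x_{k-1}^\top(x_k-\frac12x_{k-1})$. Call step $k$, from state $k-1$ to state $k$, *flat* if $x_{k-1}$ and $x_k$ both lie on the first axis. Otherwise call it *bent*. For flat $j$,

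$$\ell(i,j)=a_{i,1}\xi_j+\nu_iy_j,\qquad a_{j,1}=-\nu_j\xi_{j-1}-\nu_{j-1}(\xi_j-\xi_{j-1}). \tag{15}$$

The off-diagonal entries $\sigma_k$ do not appear in (15). We use them to make short detours off the axis, each of which lowers the ratio $\nu/\xi$. A long flat excursion then restores this ratio.

*1) A detour.* Let $\rho=1-\varepsilon^2/2$. Start from $x_{-1}=(8,0)$ and $H_{-1}=8I$, and continue with the states below. The last three columns follow by direct computation.

| $k$ | $x_k$ | $H_k$ | $a_k$ | $\ell(k,1)/\varepsilon^2$ | $\ell(k,2)/\varepsilon^2$ |
|---|---|---|---|---|---|
| 0 | $(4,0)$ | $4I+8\varepsilon S$ | $(0,-64\varepsilon)$ | $-32$ | $-10$ |
| 1 | $(2,\varepsilon)$ | $(2-2\varepsilon^2)I$ | $(0,12\varepsilon)$ | $12$ | $-(1-\varepsilon^2)$ |
| 2 | $(1,0)$ | $\rho I-\varepsilon S$ | $(0,3\rho\varepsilon)$ | $3\rho-4$ | $1-\rho/2$ |
| 3 | $(\frac12,0)$ | $\frac\rho2I$ | $(0,-\varepsilon/2)$ | $-1/2$ | $-\rho/4$ |

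Steps 1 and 2 are bent, with $y_1=0$ and $y_2=-\varepsilon^2/2$. In the last two columns, only $\ell(1,1)$ and $\ell(2,2)$ are positive.

A detour *of scale* $(\tau,\kappa)$ is this table with $x$ multiplied by $\tau$ and $H$ by $\kappa\tau$. It changes the ratio $\nu/\xi$ from $\kappa$ to $\rho\kappa$.

*2) An infinite sequence.* Choose $M$ with $\kappa_0:=\rho^{-M}>2$. Start from $x_1=(1,0)$ and $H_1=\kappa_0I$. Halve $x$ and $H$ at every step, except during $M$ detours. After the last detour, $\nu_k=\xi_k$.

Put $\gamma_i=0$ for flat steps and $\gamma_i=\ell(i,i)/2>0$ for bent steps. We claim that the detours can be placed so that (13) holds for all $i,j\ge2$ of which at least one is bent.

If $j$ is flat, then $y_j=0$. As all $a_{i,1}$ vanish, $\ell(i,j)=0$ by (15), and (13) holds for bent $i$.

If $j$ is bent, we need $\ell(i,j)<\gamma_i+\gamma_j$. There are four cases.

- If $i$ is flat and $\sigma_i=0$, then $a_{i,2}\le0$, $x_{j,2}\ge0$ and $y_j\le0$. So $\ell(i,j)\le0$.
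- If $i$ is step 0 of a detour of scale $(\tau,\kappa)$, and $j$ belongs to a detour with $\tau'\le\tau$, then $\ell(i,j)$ equals $32\varepsilon^2\kappa\tau\tau'(\tau'-2\tau)$ or $-10\varepsilon^2\kappa\tau\tau'^2$. Both are negative.
- If $i\ne j$ is bent and in the same detour as $j$, then $\ell(i,j)<0$ by the table.
- In all remaining cases, $i$ and $j$ belong to different detours and the earlier of the two steps is bent. Its $\gamma$ is fixed and positive, whereas $\ell(i,j)\to0$ as the later detour is postponed.

Placing the detours one after another, each sufficiently late, proves the claim.

*3) Closing the sequence.* For $\delta,\beta\ge0$ and $\xi\neq0$, define a map $\Psi_{\delta,\beta}:(\xi,\nu)\mapsto(\xi',\nu')$ by the linear equations

$$\xi\xi'-\tfrac12\xi^2=-\tfrac12\delta^2+\beta\nu',\qquad-\nu'\xi-\nu(\xi'-\xi)=\delta^2+\beta\xi'. \tag{16}$$

It is continuous in all arguments for $\nu>0$, and $\Psi_{0,0}$ is halving. For a flat step $k$ generated by (16), set

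$$\gamma_k=-\tfrac12\delta^2\nu_k+\tfrac12\beta(\xi_k^2+\nu_k^2).$$

For two such steps, (15) gives

$$\ell(j,j)-\gamma_j-\ell(i,j)+\gamma_i=\tfrac12\beta\big((\xi_i-\xi_j)^2+(\nu_i-\nu_j)^2\big). \tag{17}$$

Take $\beta=0$ for now. With $\xi=\delta\cot\varphi$ and $u=\nu-\xi$, the map becomes $\varphi'=2\varphi$ and $u'=u/(2\cos^2\varphi)$.

Let $K$ be the index of state 2 of the last detour, where $\xi_K=\nu_K=:\tau$. For a large integer $n$ put $N=K+n$, $\delta=\pi\tau2^{-n-1}$ and $h=\sqrt{1+\delta^2}-1$. Define

$$\xi_N=-h,\qquad\nu_N=\frac{h(\kappa_0-2-h)}{1+h}>0 .$$

Substitution into (16) shows that $\Psi_{\delta,0}(\xi_N,\nu_N)=(1,\kappa_0)$, which is state 1.

Write $-h=\delta\cot\varphi$ with $\varphi\in(\pi/2,\pi)$. Then $\varphi\to\pi/2$ as $n\to\infty$. Redefine the states $N-l$, for $l=1,\dots,n$, by running the map backwards:

$$\xi_{N-l}=\delta\cot(2^{-l}\varphi)>0,\qquad u_{N-l}=2\cos^2(2^{-l}\varphi)\,u_{N-l+1}.$$

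Since $u_N=\nu_N+h=O(\delta^2)$, we have $0<u_{N-l}\le2^nu_N=O(\delta)$. So all these $\nu_k$ are positive, the states are uniformly bounded, and $(\xi_K,\nu_K)\to(\tau,\tau)$.

Regenerate the earlier flat steps with $\Psi_{\delta,0}$, starting from state 1 and from state 2 of each earlier detour. Keep all $\sigma_k$, the off-axis states and the $\gamma_k$ of bent steps unchanged. We obtain an $N$-periodic sequence with $\xi_1>\dots>\xi_N$, in which every flat step obeys (16).

For large $n$, (13) still holds whenever one index is bent. Among the steps $2,\dots,K+1$ this follows by continuity. The steps $k=K+2,\dots,N+1$ have $a_k=(\delta^2,0)$, $y_k=-\delta^2/2$ and $\sigma_k=0$. Uniformly in these $k$, and for bent $j$,

$$\ell(k,j)-\gamma_k\le o(1),\qquad\ell(j,k)=o(1),\qquad\ell(k,k)-\gamma_k=o(1).$$

This suffices, because $\gamma_j>0$ and $\ell(j,j)-\gamma_j\to\gamma_j$.

*4) Strictness.* Fix such an $n$. Regenerate each maximal run of flat steps from its first state, now using $\Psi_{\delta,\beta}$ with small $\beta>0$. All $\xi_k$ are nonzero, so the sequence changes continuously with $\beta$, and the strict inequalities already obtained persist. The $\xi_k$ remain distinct, so (17) gives (13) for pairs of flat steps.

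The table has $|\sigma_k|\le2\varepsilon\nu_k$. Hence $|\sigma_k|\le3\varepsilon\nu_k$ holds for large $n$ and small $\beta$. ∎

*Theorem 3:* SCQP has an attracting cycle on a strictly feasible problem (1) of each of the following kinds.

(a) For any linearly independent $G_1,G_2\succeq0$ of equal size: a problem in five variables whose only nonaffine constraints are $\frac12\|Cw\|_{G_j}^2+a_j^\top w\le0$, $j=1,2$, for some matrix $C$.

(b) For any $\varepsilon>0$: the Euclidean projection of a point onto an intersection of finitely many ellipsoids in $\mathbb R^3$, each with ratio of longest to shortest axis at most $1+\varepsilon$.

*Proof:* (a) Diagonalize $G_1$ with respect to $G_1+G_2$ on the range of $G_1+G_2$. By linear independence there are two different eigenvalues. Rotating the corresponding eigenvectors by $45^\circ$ gives a two-column matrix $V$ such that $\tilde Q_j=V^\top G_jV$ satisfy $\tilde Q_1+\tilde Q_2=I$ and $\tilde Q_1=\alpha I+\alpha'S$, with $\alpha'\neq0$.

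Every $\nu I+\sigma S$ with $\nu>0$ and $|\sigma|/\nu$ small is then a positive combination of $\tilde Q_1$ and $\tilde Q_2$. Apply Lemma 5 and the lifted version of Lemma 4, with $w=(x,y_1,y_2,t)$ and $Cw=Vx$. Finally, add $\frac12\omega\|w\|_2^2$ to the objective, with small $\omega>0$.

(b) Take (14) for a cycle from Lemma 5. Add $\frac12\omega\nu_it^2$ to each constraint $(i,l)$, and add $\frac12\omega(\|x\|_2^2+\omega t^2)$ to the objective. For small $\omega>0$, the attracting cycle and strict feasibility persist.

SCQP is invariant under linear changes of variables. In the variables $(x,\sqrt\omega\,t)$, the objective has Hessian $\omega I$ and the constraints have Hessians $\mathrm{diag}(H_i,\nu_i)$. By Lemma 5, the condition numbers of the latter can be made arbitrarily close to one. ∎

Theorems 1 and 3 together determine which families of quadratic outer convexities are safe.

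*Corollary 1:* Fix positive semidefinite matrices $G_1,\dots,G_r$ of equal size. Consider all feasible problems (1) with $P\succ0$ in which each $Q_i$ is zero or one of the $C^\top G_jC$, for a matrix $C$ common to all constraints. SCQP converges on all these problems from every initial guess if and only if the $G_j$ are multiples of one matrix.

## V. Further Considerations

The dependence of SCQP on the multipliers is listed in [9] as a cost in memory. Under (3), this memory also carries the convergence proof. Moreover, until termination, $c_k$ is a nondecreasing lower bound on $(\nu^*)^2$ that is available at no extra cost.

Theorem 1 extends to weakly nonlinear inner functions in the following sense.

*Corollary 2:* Let $f_i=\phi_i\circ F_i$, with convex quadratic $\phi_i$ and affine $F_i$, define a problem (1) that satisfies (3). Assume LICQ and strict complementarity at its KKT point $z^*$. Let $F_i^\varepsilon$ and $g^\varepsilon$ be twice continuously differentiable and converge to $F_i$ and $g$ as $\varepsilon\to0$, together with their first two derivatives, uniformly on bounded sets. Then for every compact set of initial guesses and all sufficiently small $\varepsilon$, SCQP on the perturbed problem converges from every point of this set to a KKT point near $z^*$.

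*Proof:* Near $z^*$ the active set is stable, and the iteration map converges in $C^1$ to the unperturbed one. The latter has zero Jacobian at $z^*$, since its Hessian is exact [9]. So there is a ball $U$ around $z^*$ that is mapped contractively into itself for all small $\varepsilon$. The fixed point in $U$ is a KKT point.

Suppose there are runs with $\varepsilon\to0$ that start in the compact set and never enter $U$. By LICQ and convexity, $\nabla g$ has full rank and (1) has a Slater point, which is also a Slater point of every QP (2). Under small perturbations of such a QP, its solution is continuous and its multipliers stay bounded. A diagonal subsequence of the runs therefore converges, iterate by iterate, to a run of the unperturbed method. By Theorem 1 and LICQ, that run converges to $z^*$. It thus enters the interior of $U$, which is a contradiction. ∎

Corollary 1 concerns classes of problems, and an individual problem may converge globally without satisfying (3). The example of [9] has one thrust constraint per time step, so its Hessians are not proportional. We make no claim about the cause of the failures observed there. We also leave open whether two quadratic constraints can produce a cycle without additional affine inequalities.

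## VI. Illustrative Example

First minimize $\frac12(w-5)^2$ subject to $\frac12(w^2-1)\le0$. Here $w^*=1$ and $\nu^*=5$. Starting from $w_0=1/3$ and $\mu_0=0$, the rounded iterates are as follows.

| $k$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $w_k$ | 0.333 | 1.667 | 1.133 | 1.008 | 1.000 |
| $\nu_k$ | 1 | 11 | 6.52 | 5.134 | 5.001 |
| $c_k$ | | 21 | 22.44 | 24.43 | 24.99 |

Both $w_k$ and $\nu_k$ overshoot, while $c_k$ increases towards $25$.

The cycles of Lemma 5 are long because their Hessians are almost proportional. Without this requirement, period three is possible. Minimize $t$ subject to $L_i(u,v)\le t$ for the three strongly convex functions

$$\begin{aligned}L_0&=u^2+5uv+7v^2-8u-12v+7,\\L_1&=7u^2+9uv+3v^2-2u-5v+2,\\L_2&=3u^2-3uv+v^2-u+6v .\end{aligned}$$

Let $x_0=(0,0)$, $x_1=(1,0)$ and $x_2=(0,1)$, with indices modulo three. Then $L_i^{\rm lin}(x_j;x_{j-1})$ equals $0$ for $i=j$ and $-1$ otherwise. In addition, $\nabla L_j(x_{j-1})=-\nabla^2L_{j-1}\,(x_j-x_{j-1})$.

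Started at $x_0$ with unit multiplier on $L_0$ and zero on the others, SCQP therefore visits these three points forever. This is a strict cycle, so Lemma 4 turns it into an attracting one. SCP solves the problem in a single iteration.

## VII. Conclusions

On feasible convex QCQPs with strongly convex objective and proportional constraint Hessians, full-step SCQP converges from every initial guess. When a multiplier exists, its worst-case error decays like $(L/k)^{k/2}$, up to a constant in the base. Any two nonproportional quadratic outer convexities admit a problem with an attracting cycle, however small their difference. The robustness advantage of SCP proposed in [9] can thus arise from the outer convexities alone. Among convex QCQPs, it arises only when their Hessians are not proportional.
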